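# Precision and Sample Complexity of the Split Feasibility and Fixed-Point Problem for Mappings That Are Nonexpansive in Another Norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods that solve a split feasibility problem (SFP) together with a fixed-point problem usually assume that the mapping $S$ is quasi-nonexpansive for the inner product used by the method. We study this problem in $\mathbb R^d$ when $S$ is nonexpansive for another norm and its values are inexact. With unbiased samples of variance one, every algorithm needs $\exp(\Omega(\sqrt d))$ samples in the worst case to reach accuracy $d^{-1/4}$. This holds when the SFP is a single half-space and the norm is within a factor $1+O(d^{-1/4})$ of the Euclidean norm. The norm can be an unknown Hilbert norm, or an explicit uniformly convex and uniformly smooth norm known to the algorithm. We prove matching upper bounds for unknown 2-uniformly convex norms with bounded constants, provided that the fixed-point set contains a known ball. For this class, with radius and accuracy $d^{-a}$ for a fixed $a\ge1/2$, the sample complexity is $\exp(\tilde\Theta(\sqrt d))$. With errors of size $e^{-b}$, where $\log d\ll b\le\sqrt d$, the number of evaluations is $\exp(\tilde\Theta(d/b))$, whereas polynomially many exact evaluations suffice. The upper bounds count evaluations of $S$, not arithmetic operations.

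**Keywords:** split feasibility problem; fixed point; nonexpansive mapping; stochastic oracle; oracle complexity

**MSC:** 47H09; 47H10; 47J25; 90C60

## 1. Introduction

The SFP goes back to Censor and Elfving [1]. Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The problem asks for a point of

$$\Gamma:=\mathrm{SFP}(C,Q)=\{q\in C: Aq\in Q\}.$$

Byrne's CQ algorithm [2] applies projected gradient steps to $f(q)=\frac12\|(I-P_Q)Aq\|^2$, with a step size that depends on $\|A\|$. López et al. [3] removed this dependence by taking $\tau_n=\rho_nf(q_n)/\|\nabla f(q_n)\|^2$.

In 2019, Qin and Wang [4] added a nonexpansive mapping $S$ and considered the following problem:

$$\text{find } x\in \mathrm{Fix}(S)\cap\Gamma. \tag{1}$$

In 2020, Kraikaew and Saejung [5] proved convergence of their method under fewer conditions. In 2022, Wang, Xu, Yao and Jiang [6] allowed $S$ to be quasi-nonexpansive and studied the inertial self-adaptive scheme

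$$\begin{cases} w_n=q_n+\mu_n(q_n-q_{n-1}),\\ y_n=P_C\big((1-\delta_n)(w_n-\tau_n\nabla f(w_n))+\delta_nSw_n\big),\\ q_{n+1}=\alpha_ng(q_n)+\beta_nw_n+\gamma_ny_n.\end{cases} \tag{2}$$

This line of work seeks fast methods for (1) that assume as little as possible about the operators. One assumption has remained: $S$ must be quasi-nonexpansive for the inner product in which the method is written. The first experiment of [6], repeated by Berinde [7], already violates it. The matrix $S$ used there is not quasi-nonexpansive for the Euclidean norm, but it is nonexpansive for another Hilbert norm (see Example 1). Kernel denoisers in imaging have the same feature [8]. It is therefore natural to ask whether a stable method can adapt to the norm of $S$, as the step size of [3] adapts to the norm of $A$.

Without the SFP, it can. Bravo and Contreras [9] showed that a stochastic Halpern iteration has polynomial sample complexity in finite-dimensional normed spaces. The lower bounds that we know for that problem are also polynomial [9,10]. For exact values and $\ell_p$ norms, there are algorithms whose cost is polynomial in $d$ and $\log(1/\varepsilon)$ [11,12].

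With the SFP, two cases are easy. If the inner product is the right one, errors of order $\varepsilon^2$ do not prevent accuracy $\varepsilon$ (Remark 1). If the values are exact and $\mathrm{Fix}(S)$ is a convex set containing a known ball, the ellipsoid method with a membership oracle applies [13].

We show that a small change of norm, combined with a very small error, destroys tractability. Theorem 1 treats an unknown inner product and Theorem 2 treats a known non-Hilbert norm. Both bound every algorithm, whatever its inertia, step sizes or memory. Theorem 3 gives an algorithm for 2-uniformly convex norms when $\mathrm{Fix}(S)$ contains a known ball. For that class and inverse-polynomial accuracy, Corollary 1 determines the sample complexity up to a logarithmic factor in the exponent.

The closest lower bounds known to us are those of Singer and Vondrák [14] and Risteski and Li [15]. They concern values of a convex function with adversarial errors of inverse-polynomial size. In that setting, unbiased noise still permits polynomial algorithms [16]. Here the oracle returns the whole vector $Sx$, and the obstruction persists for errors as small as $e^{-\sqrt d}$, which averaging cannot remove cheaply.

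Hiding a random direction is a standard device for lower bounds [14,15,17]. Our upper bound combines elimination of candidates with a growth argument for random sums. The idea of testing many translates with one random sample is inspired by Croot and Sisask [18].

## 2. Preliminaries

From now on, $H_1=\mathbb R^d$ with $d\ge2$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $B(x,r)$ for a closed Euclidean ball, and $|\cdot|$ for a second norm. Put $\mathrm{res}(x)=\|x-Sx\|$ and $t_+=\max\{t,0\}$.

A mapping $S:\mathbb R^d\to\mathbb R^d$ is called:

(i) nonexpansive for $|\cdot|$ if $|Sx-Sy|\le|x-y|$ for all $x,y$;

(ii) firmly nonexpansive for a Hilbert norm $|\cdot|$ if $2S-I$ is nonexpansive for $|\cdot|$.

For $k\ge1$, we call $|\cdot|$ *$k$-admissible* if $k^{-1}\|x\|\le|x|\le k\|x\|$ for all $x$, and

$$\Big|\frac{x+y}2\Big|\le1-\frac{|x-y|^2}{8k}\quad\text{whenever } |x|,|y|\le1. \tag{3}$$

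Every Hilbert norm satisfies (3).

**Definition 1.** An *instance* consists of $C,Q,A$ and $S$ such that (1) has a solution $p$ with $\|p\|\le2$. An *$\varepsilon$-solution* is a point $x$ with $\operatorname{dist}(x,\Gamma)\le\varepsilon$ and $\mathrm{res}(x)\le\varepsilon$. An algorithm knows $C,Q,A$, may use randomness and unlimited computation, and accesses $S$ through one of two oracles:

(i) a *$\nu$-oracle* answers a query $x\in\mathbb R^d$ with any $y$ such that $\|y-Sx\|\le\nu$;

(ii) a *stochastic oracle* answers with a fresh random $y$ such that $\mathbb Ey=Sx$ and $\mathbb E\|y-Sx\|^2\le1$.

The cost of an algorithm is its number of oracle calls.

**Remark 1.** Suppose that $S$ is quasi-nonexpansive for $\|\cdot\|$, $\varepsilon\le1$ and $\nu\le\varepsilon^2/64$. Put $x_1=P_\Gamma0$ and $x_{n+1}=P_\Gamma(\frac12(x_n+y_n))$, where $y_n$ is the answer at $x_n$. Stop when $\|x_n-y_n\|\le3\varepsilon/4$. Until then, $\mathrm{res}(x_n)\ge\varepsilon/2$, so

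$$\|x_{n+1}-p\|\le\big(\|x_n-p\|^2-\varepsilon^2/16\big)^{1/2}+\nu/2\le\|x_n-p\|-\varepsilon^2/128.$$

Thus $O(\varepsilon^{-2})$ calls suffice. By averaging, the stochastic cost is also polynomial in $1/\varepsilon$ and independent of $d$.

**Lemma 1** ([19–21])**.**

(1) *A nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

(2) *If $S$ is nonexpansive for a strictly convex norm, then $\mathrm{Fix}(S)$ is convex.*

(3) *If $Y_i$ are independent and $|Y_i-\mathbb EY_i|\le c_i$, then $\mathbb P\big(\sum_i(Y_i-\mathbb EY_i)\ge t\big)\le\exp\big(-t^2/(2\sum_ic_i^2)\big)$ for $t>0$.*

**Lemma 2.** *Suppose that $\frac12|\cdot|^2$ is differentiable, with gradient $J$. Let $F:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz, and assume that*

$$\langle Jv,F'(x)v\rangle\ge0\quad\text{for almost every } x \text{ and all } v. \tag{4}$$

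*Then $I+F$ is bijective and $(I+F)^{-1}$ is nonexpansive for $|\cdot|$. It is firmly nonexpansive if $|\cdot|$ is a Hilbert norm.*

**Proof.** Mollifications of $F$ satisfy (4) everywhere. Integrating along segments and passing to the limit gives $\langle J(x-y),Fx-Fy\rangle\ge0$. Hence

$$|x-y|\le|(x+Fx)-(y+Fy)|.$$

So $I+F$ is injective with closed range. The range is also open, by invariance of domain. For a Hilbert norm, expanding squares gives $|(x-Fx)-(y-Fy)|\le|(x+Fx)-(y+Fy)|$, which is the last claim. □

For $\varepsilon>0$ and $m\ge2$, define

$$\theta(s)=\min\{1,(s/\varepsilon)^m\},\qquad F_0(x)=\theta(\|x\|)x,\qquad S_0=(I+F_0)^{-1}. \tag{5}$$

**Lemma 3.**

(1) *For each $x$, we have $S_0x=\lambda x$ for some $\lambda\in[\frac12,1]$, and $\|x-S_0x\|\le\theta(\|x\|)\|x\|$. If $\|x\|\ge2\varepsilon$, then $S_0x=x/2$.*

(2) *If $\|Jv-v\|\le\chi\|v\|$ for all $v$, and $\chi^2(m+1)\le1$, then $F_0$ satisfies (4).*

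**Proof.** Part (1) follows from $x=(1+\theta(\|S_0x\|))S_0x$.

For $\|x\|\notin\{0,\varepsilon\}$, the matrix $M=F_0'(x)$ is symmetric with eigenvalues in $[\theta,(m+1)\theta]$, where $\theta=\theta(\|x\|)>0$. Therefore $\theta\|v\|^2\le\langle v,Mv\rangle$ and $\|Mv\|^2\le(m+1)\theta\langle v,Mv\rangle$. It follows that

$$\langle Jv,Mv\rangle\ge\langle v,Mv\rangle-\chi\|v\|\|Mv\|\ge(1-\chi\sqrt{m+1})\langle v,Mv\rangle\ge0.\qquad\square$$

**Lemma 4.** *Let $\Gamma=\{x:\langle v_0,x\rangle\ge4\varepsilon\}$ with $\|v_0\|=1$, and let $\nu<\varepsilon/2$. Let $S$ be drawn at random from a finite family such that*

$$\mathbb P(\|Sx-S_0x\|>\nu)\le\delta\quad\text{for every fixed } x.$$

*For every algorithm making at most $T$ calls, there are a member of the family and an oracle for which the probability of returning an $\varepsilon$-solution is at most*

$$(T+1)\delta\quad(\nu\text{-oracle}),\qquad (T+1)\delta+T\nu\sqrt d\quad(\text{stochastic oracle}). \tag{6}$$

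**Proof.** Call $x$ *ordinary* if $\|Sx-S_0x\|\le\nu$. An ordinary point is never an $\varepsilon$-solution. Indeed, $\operatorname{dist}(x,\Gamma)\le\varepsilon$ implies $\|x\|\ge3\varepsilon$, and then $\mathrm{res}(x)\ge3\varepsilon/2-\nu>\varepsilon$.

Let the $\nu$-oracle return $S_0x$ at ordinary points and $Sx$ elsewhere. Consider the reference run, in which every answer is $S_0x$. It is independent of $S$, so its queries and its output are all ordinary except with probability $(T+1)\delta$. When they are all ordinary, the actual run equals the reference run and fails.

For the stochastic oracle, add independent $N(0,I/d)$ noise to $Sx$ in the actual run and to $S_0x$ in the reference run. At an ordinary query, the two answers have total variation distance at most $\nu\sqrt d$. Coupling the runs step by step adds $T\nu\sqrt d$ to the bound.

Both bounds hold on average over $S$, hence for some member of the family. □

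**Lemma 5.** *Let $S$ be nonexpansive for a $k$-admissible norm. Suppose that $B(w,\varrho)\subset\mathrm{Fix}(S)$ and $\|x-w\|\le4$. Then every $x'$ on the segment $[x,w]$ satisfies*

$$\mathrm{res}(x')\le\frac{16k^5}{\varrho}\,\mathrm{res}(x).$$

**Proof.** We may assume that $x'\ne x$ and $Sx'\ne x'$. Put

$$a=\varrho/k,\qquad D=|x'-w|\in(0,4k],\qquad t=|x'-Sx'|,\qquad z=(x'-Sx')/t.$$

The function $h(s)=|x'-w-sz|$ is convex. Since $w+az$ is a fixed point, $h(a+t)\le h(a)$. By convexity, $h(a)\le h(0)=D$. Now (3) gives $h(a/2)\le D-a^2/(8kD)$.

Let $\ell$ be a linear functional of dual norm one with $\ell(x-w)=|x-w|$. It also norms $x'-w$ and $x-x'$. From $D-\frac a2\ell(z)\le h(a/2)$, we obtain

$$\ell(z)\ge\frac a{4kD}\ge\frac\varrho{16k^3}.$$

On the other hand,

$$\ell(x-Sx)-t\,\ell(z)=|x-x'|-\ell(Sx-Sx')\ge0.$$

Hence $t\le16k^3|x-Sx|/\varrho$. Passing to Euclidean norms costs a factor $k^2$. □

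## 3. Main Results

In the first two theorems, $A=I$, $C=\mathbb R^d$ and $Q$ is a half-space.

**Theorem 1.** *Let $0<\varepsilon\le1/100$ and $0<r\le\varepsilon/8$. Put*

$$\nu=(4r/\varepsilon)^{1/(200\varepsilon^2)},\qquad\delta=e^{-(d-1)r^2/2}.$$

*For every algorithm making at most $T$ calls, there are an instance and an oracle for which its probability of returning an $\varepsilon$-solution is bounded as in (6). In this instance, $B(0,r)\subset\mathrm{Fix}(S)$, and $S$ is firmly nonexpansive for a Hilbert norm satisfying*

$$(1-4\varepsilon)\|x\|\le|x|\le(1+4\varepsilon)\|x\|. \tag{7}$$

**Proof.** Let $v_0$ be the first coordinate vector, and take $\Gamma$ as in Lemma 4. Use (5) with $m=1/(100\varepsilon^2)$. Then $\nu=(4r/\varepsilon)^{m/2}\le2^{-m/2}<\varepsilon/2$.

Let $u$ have first coordinate zero and independent, uniformly distributed remaining coordinates $\pm(d-1)^{-1/2}$. Define

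$$p=u+4\varepsilon v_0,\qquad U=I-4\varepsilon v_0u^{\mathrm T},\qquad G=U^{\mathrm T}U,\qquad|x|=\|Ux\|.$$

Then (7) holds, $p\in\Gamma$, $\|p\|\le2$, $Gp=u$ and $\|G-I\|\le5\varepsilon$. Lemmas 2 and 3, with $J=G$, show that $2S_0-I$ is nonexpansive for $|\cdot|$.

First, we construct $S$. Put

$$E=\{x:\|x\|\ge4r,\ \langle u,x\rangle\le r\|x\|\},\qquad Z=B(0,r)\cup\{p\}.$$

These sets are disjoint. For $x\in E$ and $z\in Z$, we claim that

$$2\langle Gx,z\rangle\le|x|^2. \tag{8}$$

If $\|z\|\le r$, this follows from $2|z|\le|x|$. If $z=p$, it follows from $2\langle u,x\rangle\le\|x\|^2/2\le|x|^2$.

By Lemma 3, $(2S_0-I)x=\lambda x$ for some $\lambda\in[0,1]$. Using (8), we obtain

$$|\lambda x-z|^2-|x-z|^2=(1-\lambda)\big(2\langle Gx,z\rangle-(1+\lambda)|x|^2\big)\le0.$$

Thus the mapping equal to $2S_0-I$ on $E$ and to $I$ on $Z$ is nonexpansive for $|\cdot|$. By Lemma 1, it has a nonexpansive extension $R$ to $\mathbb R^d$. The mapping $S=(I+R)/2$ is firmly nonexpansive, fixes $Z$ pointwise, and equals $S_0$ on $E$.

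Next, we show that

$$\langle u,x\rangle\le r\|x\|\quad\Longrightarrow\quad\|Sx-S_0x\|\le\nu. \tag{9}$$

Only the case $\|x\|<4r$ needs proof. The line through $x$ parallel to $v_0$ meets the sphere of radius $4r$ in two points $x_\pm$. Both lie in $E$, because $\langle u,x_\pm\rangle=\langle u,x\rangle\le4r^2$. By Lemma 3 and (7),

$$|x_\pm-Sx_\pm|\le\nu':=5r\nu^2,\qquad D:=|x_+-x_-|\le9r.$$

Write $x=tx_++(1-t)x_-$. Then

$$\begin{aligned}|Sx-x|^2&=t|Sx-x_+|^2+(1-t)|Sx-x_-|^2-t(1-t)D^2\\&\le t\big((1-t)D+\nu'\big)^2+(1-t)(tD+\nu')^2-t(1-t)D^2\\&\le D\nu'+\nu'^2\le70r^2\nu^2.\end{aligned}$$

Hence $\|Sx-x\|\le9r\nu$. Since $\|S_0x-x\|\le4r\nu^2$, we get $\|Sx-S_0x\|\le13r\nu\le\nu$, which proves (9).

For fixed $x$, the hypothesis of (9) fails with probability at most $\delta$, by Lemma 1. Lemma 4 completes the proof. □

The next theorem shows that the difficulty remains when the norm is known, if it is not a Hilbert norm. For $d=2n$, split $x$ into blocks $x^{(1)},\dots,x^{(n)}\in\mathbb R^2$ and put

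$$\omega(s,t)=\frac{s^2t^2}{s^2+t^2},\qquad\omega(0,0)=0,\qquad|x|^2=\|x\|^2-80\varepsilon\sum_{i=1}^n\omega(x^{(i)}). \tag{10}$$

**Theorem 2.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $0<\varepsilon\le10^{-4}$, and let $d\ge c_1\varepsilon^{-2}$ be even. Then (10) defines a uniformly convex and uniformly smooth norm with $(1-20\varepsilon)\|x\|\le|x|\le\|x\|$. For every algorithm making at most $T$ calls, there are an instance with $S$ nonexpansive for this norm, and an oracle, for which its probability of returning an $\varepsilon$-solution is bounded as in (6), with*

$$\nu=e^{-c_0/\varepsilon^2},\qquad\delta=2e^{-c_0\varepsilon^2d}.$$

**Proof.** Put

$$\eta=40\varepsilon,\qquad\chi=3\eta,\qquad m=\frac1{2\chi^2},\qquad\beta=\frac\varepsilon{40},\qquad\zeta=\frac{\varepsilon^2}{20}.$$

*Step 1. The norm.* In polar coordinates, $\omega=\varrho^2h(\alpha)$ with $h(\alpha)=(1-\cos4\alpha)/8$. Away from zero, its Hessian in the polar frame is

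$$\begin{pmatrix}2h&h'\\h'&2h+h''\end{pmatrix},$$

which has norm at most $3$. Hence $J=\nabla\frac12|\cdot|^2$ exists and $J-I$ is $\chi$-Lipschitz. The function $|\cdot|^2$ is therefore even, 2-homogeneous and strongly convex, with a Lipschitz gradient. Together with $0\le h\le1/4$, this proves the claims about the norm.

*Step 2. The hidden solution.* Choose the blocks of $\tilde u$ independently and uniformly from

$$n^{-1/2}(-1,0),\qquad n^{-1/2}(0,-1),\qquad n^{-1/2}(1,1).$$

They have mean zero. Obtain $\tilde p$ from $\tilde u$ by dividing each block of the third kind by $1-\eta/2$. Since $\nabla\omega$ vanishes on the axes and $\nabla\omega(1,1)=(\frac12,\frac12)$, we have $J\tilde p=\tilde u$. Also $|\tilde p|^2=\langle\tilde u,\tilde p\rangle\in[1,4]$.

Put $p=\tilde p/|\tilde p|$ and $u=Jp=\tilde u/|\tilde p|$. Then

$$\langle u,p\rangle=1,\qquad\|p\|\le2,\qquad\|p-u\|\le2\chi. \tag{11}$$

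Let $v_0=d^{-1/2}(1,\dots,1)$, and take $\Gamma$ as in Lemma 4. The variable $\langle v_0,\tilde p\rangle$ is a sum of $n$ independent terms of size $O(1/n)$, and its mean is at least $\eta/(3\sqrt2)$. If $c_1$ is large, Lemma 1 shows that it is at least $\eta/5$ with probability at least $1/2$. We condition on this event, so that $p\in\Gamma$.

For fixed $x$, the $i$-th block contributes at most $\sqrt{2/n}\,\|x^{(i)}\|$ in absolute value to $\langle\tilde u,x\rangle$. So Lemma 1 gives, after the conditioning,

$$\mathbb P\big(\langle u,x\rangle>\beta\|x\|/2\big)\le2e^{-\beta^2d/32}. \tag{12}$$

*Step 3. The mapping.* Let $\Pi x=x-\langle u,x\rangle p$. Define the following functions of $x$:

$$\sigma=\big(\langle u,x\rangle-\max\{\zeta,\beta\|\Pi x\|\}\big)_+,\qquad y=x-\sigma p,\qquad V=y+\zeta\sigma p,$$

$$\Phi=\|y\|^2+\zeta(2\sigma+\sigma^2),\qquad F(x)=\theta(\sqrt\Phi)\,V.$$

The mapping $F$ is locally Lipschitz. We verify (4).

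On the open set where $\langle u,x\rangle<\max\{\zeta,\beta\|\Pi x\|\}$, we have $F=F_0$, and Lemma 3 applies. The set where equality holds meets each line parallel to $p$ once, so it is null. It remains to consider points with $\sigma>0$ at which $\sigma$ and $\theta(\sqrt\Phi)$ are differentiable.

Write $v=z+ap$, where $a=\langle u,v\rangle$ and $\langle u,z\rangle=0$. Since $J(ap)=au$ and $J-I$ is $\chi$-Lipschitz,

$$Jv=au+z+z',\qquad\|z'\|\le\chi\|z\|. \tag{13}$$

By (11), $|\langle z,p\rangle|\le2\chi\|z\|$. Hence $|\langle Jv,p\rangle-a|\le4\chi\|z\|$. Moreover, $V'(x)v=z+(\zeta a+s)p$ with $|s|\le\beta\|z\|$. Using $4\chi\zeta\le\beta$ and $\beta^2/\zeta=1/80$, we find

$$\langle Jv,V'(x)v\rangle\ge(1-\chi-4\chi\beta)\|z\|^2+\zeta a^2-2\beta|a|\|z\|\ge\tfrac12\|z\|^2. \tag{14}$$

If $\Phi\ge\varepsilon^2$, the factor $\theta(\sqrt\Phi)$ is at its maximum and has zero derivative. Then (14) gives (4).

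Suppose that $\Phi<\varepsilon^2$. Then $\beta\|\Pi x\|<\zeta$, since otherwise $\|\Pi x\|\ge2\varepsilon$ and $\|y\|\ge(1-2\beta)\|\Pi x\|>\varepsilon$. So $y=\Pi x+\zeta p$ near $x$, and

$$L:=\tfrac12\Phi'(x)v=\langle y,z\rangle+\zeta(1+\sigma)a.$$

Since $\langle u,V\rangle=\zeta(1+\sigma)$, Formula (13) gives

$$\langle Jv,V\rangle=L+L',\qquad L'=\zeta\sigma\langle z,p\rangle+\langle z',V\rangle.$$

We have $\|y\|\le\sqrt\Phi$ and $\zeta\sigma\le\sqrt{\zeta\Phi}\le\sqrt\Phi/4$. Therefore $|L'|\le2\chi\|z\|\sqrt\Phi$, and

$$\frac{\langle Jv,F'(x)v\rangle}{\theta(\sqrt\Phi)}=\langle Jv,V'(x)v\rangle+\frac m\Phi L(L+L')\ge\frac{\|z\|^2}2-\frac{mL'^2}{4\Phi}\ge\Big(\frac12-m\chi^2\Big)\|z\|^2=0.$$

This proves (4). By Lemma 2, $S_1=(I+F)^{-1}$ is nonexpansive for $|\cdot|$. So is $Sx:=S_1(x+F(p))$, and $Sp=p$.

*Step 4. Comparison with $S_0$.* At $x=p$, we have $\sigma=1-\zeta$ and $y=\zeta p$. Hence $\Phi\le4\zeta^2+3\zeta\le\varepsilon^2/4$ and $\|V\|\le4\zeta$. It follows that $\|F(p)\|\le2^{-m-1}$, and so $\|Sx-S_1x\|\le2^{-m}$ for all $x$.

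Now let $\langle u,x\rangle\le\beta\|x\|/2$. Either $\langle u,x\rangle\le0$ or $\|\Pi x\|\ge\|x\|/2$. In both cases, $\sigma$ vanishes on the ray through $x$. Thus $F=F_0$ on that ray, and $S_1x=S_0x$.

By (12), Lemma 4 applies with error $2^{-m}<\varepsilon/2$ and probability $2e^{-\beta^2d/32}$. These are at most the stated $\nu$ and $\delta$ when $c_0$ is small. □

We turn to the upper bounds. The algorithm uses only $k$, $r$, $\varepsilon$, the set $\Gamma$ and approximate values of $\mathrm{res}$. It is not given the norm.

**Theorem 3.** *Let $\varepsilon,r\in(0,1]$, $k\ge1$ and $N=\lceil100dk/(\varepsilon r)\rceil$. Consider instances in which $S$ is nonexpansive for some $k$-admissible norm and $B(0,r)\subset\mathrm{Fix}(S)$. An $\varepsilon$-solution can be found with probability at least $4/5$ by using:*

(1) *$N^{O(n+d/n)}$ calls to a $\nu$-oracle with $\nu\le N^{-6n}$, for any integer $1\le n\le d$;*

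(2) *$N^{O(1)}$ calls to a $\nu$-oracle with $\nu\le N^{-6N^2}$, in particular to an exact oracle;*

(3) *$N^{O(\sqrt d)}$ calls to a stochastic oracle.*

*The implied constants are absolute.*

**Proof.** We treat (1) and (2) together. For (1), put $K=N^{3+d/n}$ and $\pi_0=N^{-2n}/4$. For (2), put $n=N^2$, $K=e$ and $\pi_0=1/2$. In both cases, $\nu\le N^{-6n}$.

*Step 1. Candidates.* Put $\varrho=\varepsilon r/16$. Take a $\varrho$-net of $B(0,2)$, contained in that ball, with at most $(1+4/\varrho)^d\le N^d$ points. Let $W_0$ consist of its points within distance $\varepsilon/2$ of $\Gamma$.

By Lemma 1, $\mathrm{Fix}(S)$ contains $B((1-\varepsilon/8)p,\,2\varrho)$. A net point $w^*$ within $\varrho$ of the center of this ball satisfies $w^*\in W_0$ and $B(w^*,\varrho)\subset\mathrm{Fix}(S)$. Lemma 5 gives

$$\mathrm{res}(x')\le\tfrac13N^5\,\mathrm{res}(x)\qquad\text{for } \|x\|\le2,\ x'\in[x,w^*]. \tag{15}$$

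The algorithm will discard candidates that can be shown to violate (15).

*Step 2. A random walk whose density changes slowly.* Fix a nonempty $W\subset W_0$. Let $w_1,w_2,\dots$ be independent and uniform on $W$. Let $\xi$ be independent of them, with density

$$\varphi_0(x)=(d/r)^d\exp(-2d\|x\|_1/r).$$

Since $\mathbb E\|\xi\|_1=r/2$, we have $\mathbb P(\|\xi\|_1\le r)\ge1/2$.

Put $h=8/(\varepsilon N^2)$. A *schedule* is a sequence $(t_1,\dots,t_l)$ of positive multiples of $h$, with $l\le n$ and sum $8/\varepsilon$. Given $t_1,\dots,t_j$, write

$$s_j=t_1+\dots+t_j,\qquad X_j=\xi+t_1w_1+\dots+t_jw_j,$$

with $s_0=0$ and $X_0=\xi$. Let $\varphi_j$ be the density of $X_j$ when the $t_i$ are held fixed.

We claim that, for some schedule, the following event has probability at least $\pi_0$:

$$\|\xi\|_1\le r\quad\text{and}\quad\varphi_{j-1}(X_{j-1})\le K\varphi_j(X_j)\quad(1\le j\le l). \tag{16}$$

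Fix an outcome and $t_1,\dots,t_{j-1}$. As a function of $t=t_j$, the value $\varphi_j(X_j)$ equals

$$D(t)=\frac1{\#W}\sum_{w\in W}\varphi_{j-1}\big(X_{j-1}+t(w_j-w)\big),$$

and $D(0)=\varphi_{j-1}(X_{j-1})$. The density $\varphi_{j-1}$ is an average of translates of $\varphi_0$, so its logarithm is $(2d/r)$-Lipschitz for $\|\cdot\|_1$. Since $\|w_j-w\|_1\le4\sqrt d$ and $8d^{3/2}h\le r$, we obtain

$$D(t+h)\ge D(t)/e. \tag{17}$$

In case (2), this proves the claim for the schedule with all $t_j=h$.

In case (1), take an outcome with $\|\xi\|_1\le r$ and choose the $t_j$ successively, depending on the outcome. Let $t_j$ be the least positive multiple of $h$ such that

$$s_j=8/\varepsilon\quad\text{or}\quad D(t_j)\le eD(0)/K.$$

By minimality and (17), $D(t_j)\ge D(0)/K$.

If the sum $8/\varepsilon$ is not reached within $n$ steps, then

$$\varphi_n(X_n)\le(e/K)^n(d/r)^d\quad\text{and}\quad\|X_n\|_\infty\le17/\varepsilon.$$

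For a fixed sequence $(t_1,\dots,t_n)$, this has probability at most $(34/\varepsilon)^d(d/r)^d(e/K)^n\le N^d(e/K)^n$. There are at most $N^{2n}$ sequences, and

$$N^{2n+d}(e/K)^n=(e/N)^n\le1/4.$$

Thus, with probability at least $1/4$, the outcome satisfies (16) for some schedule. As there are at most $N^{2n}$ schedules, the claim follows.

Fix such a schedule. It depends on $W$ but not on $S$. Put $\psi_0=\varphi_0\mathbf 1_{\{\|x\|_1\le r\}}$, and define recursively

$$L_j(w,x)=\frac{\psi_{j-1}(x-t_jw)}{\varphi_j(x)}\,\mathbf 1_{\{\varphi_{j-1}(x-t_jw)\le K\varphi_j(x)\}},\qquad\psi_j(x)=\frac{\varphi_j(x)}{\#W}\sum_{w\in W}L_j(w,x).$$

Then $\psi_j$ is the density of $X_j$ restricted to the event that (16) holds up to index $j$. In particular,

$$\psi_j\le\varphi_j,\qquad0\le L_j\le K,\qquad\int L_j(w,x)\varphi_j(x)\,dx\le1,\qquad\int\psi_l\ge\pi_0. \tag{18}$$

If $\psi_j(x)>0$, then $x=z+s_j\bar w$ with $\|z\|\le r$ and $\bar w\in\operatorname{conv}W$. Hence $\|x/(1+s_j)\|\le2$. For $j=l$, we also get

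$$\operatorname{dist}\Big(\frac x{1+s_l},\Gamma\Big)\le\frac\varepsilon2+\frac3{1+s_l}\le\varepsilon. \tag{19}$$

*Step 3. The algorithm.* Put

$$\lambda_j=N^{5(j-n)-1},\qquad\gamma=\frac{\pi_0}{8n},\qquad R=\lceil\gamma^{-1}d\log N\rceil+1,\qquad M=\lceil2K^2\gamma^{-2}\log(60nRN^d)\rceil.$$

Note that $\nu\le\lambda_0$ and $3\lambda_n\le\varepsilon$. Start with $W=W_0$, and perform the following round at most $R$ times.

(a) Choose the schedule of Step 2 for the current $W$.

(b) For each $j=1,\dots,l$, draw independent points $x_{j,1},\dots,x_{j,M}$ with density $\varphi_j$. Query the oracle at each $x_{j,i}/(1+s_j)$. *Reject* $x_{j,i}$ if the observed residual exceeds $2\lambda_j$.

(c) If some $x_{l,i}$ with $\psi_l(x_{l,i})>0$ is not rejected, output $x_{l,i}/(1+s_l)$ and stop.

(d) Otherwise, put $b_0=0$ and

$$b_j(w)=\frac1M\sum_{i:\ x_{j,i}\text{ rejected}}L_j(w,x_{j,i}),\qquad b_j=\frac1{\#W}\sum_{w\in W}b_j(w).$$

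Delete from $W$ every $w$ such that $b_j(w)>b_{j-1}+2\gamma$ for some $j$. Stop if $W$ becomes empty.

An output in (c) has residual at most $3\lambda_l\le\varepsilon$. By (19), it is an $\varepsilon$-solution.

*Step 4. Analysis of a round.* For $0\le j\le l$, define

$$E_j^-=\{x:\mathrm{res}(x/(1+s_j))>3\lambda_j\},\qquad E_j^+=\{x:\mathrm{res}(x/(1+s_j))>\lambda_j\}.$$

Whatever the oracle errors are, every sample in $E_j^-$ is rejected, and every rejected sample lies in $E_j^+$.

Condition on the earlier rounds. By (18), Lemma 1 and a union bound, with probability at least $1-1/(10R)$ we have

$$\Big|\frac1M\sum_{i=1}^M\mathbf 1_E(x_{j,i})L_j(w,x_{j,i})-\int_EL_j(w,x)\varphi_j(x)\,dx\Big|\le\gamma \tag{20}$$

for all $1\le j\le l$, all $w\in W$ and all $E\in\{E_j^-,E_j^+,\mathbb R^d\}$. Assume that (20) holds, that $w^*\in W$, and that the round produces no output.

First, $w^*$ is not deleted. Let $x\in E_j^+$, and suppose that $y=x-t_jw^*$ satisfies $\psi_{j-1}(y)>0$. The point $x/(1+s_j)$ lies on the segment from $y/(1+s_{j-1})$ to $w^*$. So (15) forces $y\in E_{j-1}^-$. Consequently,

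$$b_j(w^*)\le\int_{E_j^+}\psi_{j-1}(x-t_jw^*)\,dx+\gamma\le\int_{E_{j-1}^-}\psi_{j-1}+\gamma\le b_{j-1}+2\gamma.$$

For $j\ge2$, the last inequality follows by averaging (20) over $w$. For $j=1$, the last integral is zero because $B(0,r)\subset\mathrm{Fix}(S)$.

Second, many candidates are deleted. Every sample $x_{l,i}$ with $\psi_l(x_{l,i})>0$ was rejected. Hence (18) and (20) give $b_l\ge\pi_0-\gamma\ge4n\gamma$. So $b_j\ge b_{j-1}+4\gamma$ for some $j$. Also, $b_j(w)\le1+\gamma\le2$ for every $w$. If a fraction $\alpha$ of $W$ is deleted, then

$$b_{j-1}+4\gamma\le b_j\le b_{j-1}+2\gamma+2\alpha.$$

Thus $\alpha\ge\gamma$.

With probability at least $9/10$, (20) holds in every round. If no round then produced an output, $W$ would end with at most $(1-\gamma)^RN^d<1$ elements while still containing $w^*$. So the algorithm outputs an $\varepsilon$-solution. It makes at most $T=RnM$ calls, which proves (1) and (2).

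*Step 5. The stochastic oracle.* Take $n=\lceil\sqrt d\rceil$ and $\nu=N^{-6n}$ in (1). Replace each call by the average of $\lceil10T/\nu^2\rceil$ samples. By Chebyshev's inequality, all the averages are $\nu$-accurate with probability at least $9/10$. This proves (3). □

**Corollary 1.** *Fix $k>1$ and $a\ge1/2$, and put $\varepsilon=r=d^{-a}$. Consider the instances of Theorem 3, or only those whose norm is a Hilbert norm. Let $T(\nu)$ and $T_{\rm st}$ be the least numbers of calls, to a $\nu$-oracle and to a stochastic oracle respectively, that yield an $\varepsilon$-solution with probability at least $2/3$ in the worst case. There are $c,c'>0$, depending only on $k$ and $a$, such that for all large $d$,*

$$c\,\frac db\le\log T(e^{-b})\le c'\,\frac{d\log^2d}b\qquad\text{whenever } c'\log d\le b\le\sqrt d,$$

*and*

$$c\sqrt d\le\log T_{\rm st}\le c'\sqrt d\,\log d,\qquad T(0)\le d^{c'}.$$

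**Proof.** Here $\log N=O(\log d)$. The upper bounds follow from Theorem 3, with $n=\lfloor b/(6\log N)\rfloor$ in part (1).

For the lower bounds, apply Theorem 1 with accuracy $\varepsilon_1=(\log2/(200b))^{1/2}$ and radius $r_1=\varepsilon_1/8$. Then $\nu=e^{-b}$, and $\log(1/\delta)$ is of order $d/b$. For large $d$, we have $\varepsilon_1\le1/100$ and $r_1\ge d^{-a}$, and the norm in (7) is $k$-admissible. So the instances belong to the class, and every $\varepsilon$-solution is an $\varepsilon_1$-solution. The first bound in (6) gives the estimate for $T(e^{-b})$. The second, with $b=\sqrt d$, gives the estimate for $T_{\rm st}$. □

**Remark 2.** Take $\varepsilon=d^{-1/4}$ in Theorem 1, with $r=\varepsilon/8$, or in Theorem 2. Then $\exp(\Omega(\sqrt d))$ samples are necessary, although the norm is within a factor $1+O(d^{-1/4})$ of the Euclidean norm. For fixed $\varepsilon\le1/100$ and large $d$, Theorem 1 with $r=d^{-1/4}$ gives the lower bound $d^{1/(1000\varepsilon^2)}$ on the number of samples.

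## 4. Examples

**Example 1.** The first experiment of [6] uses

$$S=\begin{pmatrix}\frac13&\frac13&0&0&0\\0&\frac13&\frac13&0&0\\0&0&\frac13&\frac13&0\\0&0&0&\frac13&\frac13\\0&0&0&0&1\end{pmatrix},\qquad x^*=\Big(\frac1{16},\frac18,\frac14,\frac12,1\Big)^{\mathrm T}\in\mathrm{Fix}(S).$$

The origin is a fixed point, and the last column has length $\sqrt{10}/3>1$. So $S$ is not quasi-nonexpansive for the Euclidean norm.

However, $S$ preserves the coordinate $x_5$ and has norm at most $2/3$ on the invariant subspace $\{x_5=0\}$. It is therefore nonexpansive for the Hilbert norm given by $|x|^2=\|x-x_5x^*\|^2+x_5^2$. This instance is small and explicit, and hence easy. It shows that a second norm can enter unnoticed.

**Example 2.** Scheme (2) can diverge under an arbitrarily small change of inner product, even with exact values. In $\mathbb R^2$, take $C=\mathbb R^2$, $A=I$ and $Q=\{x:x_2=0\}$. For $0<\eta<1$, put

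$$v=(\eta,1)^{\mathrm T},\qquad z=\frac{(-\eta,1)^{\mathrm T}}{1-\eta^2},\qquad S=I-zv^{\mathrm T},\qquad G=\begin{pmatrix}1+\eta^2&2\eta\\2\eta&1+\eta^2\end{pmatrix}.$$

Since $Gz=v$ and $v^{\mathrm T}z=1$, the mapping $S$ is an orthogonal projection for the inner product $\langle G\cdot,\cdot\rangle$. The eigenvalues of $G$ are $(1\pm\eta)^2$, and the only solution of (1) is $0$.

Choose $\mu_n=0$, $g=0$, $\rho_n=2$, $\beta_n=\delta_n=1/2$ and $\gamma_n=1/2-\alpha_n$ with $\alpha_n=1/(10n)$. Then $y_n=(I-\frac12M)q_n$, where $M=zv^{\mathrm T}+\operatorname{diag}(0,1)$. Since $\det M=-\eta^2/(1-\eta^2)<0$, the matrix $M$ has an eigenvalue $-2\lambda<0$. Starting from a corresponding eigenvector, we get $q_{n+1}=(1-\alpha_n+\gamma_n\lambda)q_n$, so $\|q_n\|\to\infty$.

**Example 3.** Take $\varepsilon=1/110$, $r=1/880$ and $d=10^8+1$ in Theorem 1. The two norms differ by less than four percent, $\nu<2^{-60}$ and $\delta<10^{-28}$. Thus, with values of $S$ accurate to $2^{-60}$, any algorithm that finds an $\varepsilon$-solution with probability at least $2/3$ on all these instances needs more than $10^{27}$ evaluations.

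## 5. Conclusions

For problem (1), stability depends on $S$ being nonexpansive for a known inner product. With such an inner product, inverse-polynomial errors are harmless. With a nearby unknown inner product, or with a suitable nearby known non-Hilbert norm, every algorithm needs $\exp(\Omega(\sqrt d))$ stochastic samples at accuracy $d^{-1/4}$ in the worst case.

For unknown admissible norms, with a known ball of inverse-polynomial radius in $\mathrm{Fix}(S)$, this exponent is sharp up to a logarithmic factor. For the same class, we determined the trade-off between precision and the number of evaluations, up to logarithmic factors in the exponent, for errors down to $e^{-\sqrt d}$.

Three questions remain open. Our upper bounds use the ball in $\mathrm{Fix}(S)$, and we do not know whether they hold without it. Our algorithm uses exponential computation between oracle calls, and we do not know whether this can be avoided. Finally, for $b$ much larger than $\sqrt d$, we have not determined the exact trade-off.
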